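# How Much Group Separation Does Oracle Inference Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on common slopes in panels with grouped fixed-effects (GFE) rests on asymptotic equivalence to an oracle that knows the groups. This paper determines how far apart the groups must be. Let $c_T$ be the smallest mean squared distance between two group paths. Oracle equivalence is attainable, uniformly over models with separation at least $c_T$, if and only if $c_T\min\{T,\sqrt{NT}\}\to\infty$. The estimator that attains it allows strictly exogenous covariates with arbitrary latent structure and serially dependent, heteroskedastic errors with only two moments. It needs only an upper bound on the number of groups. When serial dependence has finite range, the relative size of $N$ and $T$ is unrestricted. The GFE estimator itself does not reach this boundary. With Gaussian errors and $T=O(N)$, its exact threshold is $c_T=4\sigma^2\log N/T$, half of what perfect classification requires.

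JEL Classification: C13, C23, C38.

Key words: Grouped Fixed-Effects, Weak Separation, Misclassification, Oracle Equivalence.

## 1 Introduction

The grouped fixed-effects model of Bonhomme and Manresa (2015) (hereafter BM) lets each unit follow one of a few latent time paths. Inference on its common slopes is usually justified in two steps. One shows that every unit is classified correctly with probability approaching one. The estimator then coincides with the oracle regression on the true group dummies. This argument needs groups that are far apart, and BM left inference under weaker separation open.

González-Casasús (2026) narrows the question. Write $c_T$ for the smallest mean squared distance between two group paths. He proves oracle equivalence when $c_T>(N\wedge T)^{-1/4+e}$ for some $e>0$, under a condition that ties the growth of $N$ to the moments of the errors. He also gives conditions under which groups at squared distance $o(1/NT)$ can be pooled. His footnote 3 asks about the "very weak" range in between. Where does oracle equivalence hold without perfect classification, and how does the GFE estimator behave when both fail? Behind these lies a further question: when the GFE estimator fails, could another estimator succeed?

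This paper gives two sharp thresholds. The first concerns the GFE estimator with Gaussian errors and $T=O(N)$. If $Tc_T=\lambda\sigma^2\log N$, classification is perfect for $\lambda>8$. For $4<\lambda<8$, polynomially many units are misclassified and oracle equivalence still holds. For $\lambda<4$, the worst-case error is $N^{1/2-\lambda/8+o(1)}$ oracle standard errors.

The second threshold is the main result, and concerns all estimators. Oracle equivalence is attainable if and only if

$$
c_T\ \gg\ \frac1T+\frac1{\sqrt{NT}}.
$$

No logarithm appears, and two moments of the errors suffice. When $N$ and $T$ are comparable, the required separation falls from about $T^{-1/4}$ to $T^{-1}$ and can fall no further.

The estimator replaces the estimated group dummies by products of linear scores computed on separate sets of periods. The mean of such a product depends on a unit only through its true group, whatever the distribution of the errors. Classification error thereby becomes mean-zero measurement error, which instrumental variables remove. The products are chosen so that this has no first-order cost in variance.

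**Related Literature.** Chetverikov and Manresa (2023) and Mugnier (2022) obtain oracle equivalence through perfect classification of well-separated groups. The former remark that, with isotropic Gaussian errors, their classifier needs only $Tc_T\ge C\log N$ for a suitable $C$. Dzemski and Okui (2020) obtain the parametric rate for time-invariant group means when a share $o((NT)^{-1/2})$ of the units may be misclassified. Here that share may vanish arbitrarily slowly. Armstrong, Weidner and Zeleneev (2023) give bias-aware intervals for factor models that need no separation, but these do not reproduce the oracle interval. Zhu (2019) proves related impossibility results for weak factors.

The exponent $1/8$ and the scale $1/T+1/\sqrt{NT}$ are known from the problem of recovering labels in mixtures without covariates (Lu and Zhou, 2016; Ndaoud, 2022; Even, Giraud and Verzelen, 2024). The count of misclassified units in Theorem 1 adapts the error decomposition of Lu and Zhou (2016) and Gao and Zhang (2022). The pilot estimator deletes the diagonal of a Gram matrix, as in Ndaoud (2022).

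Products of independent measurements and instruments are classical tools for measurement error and latent classes (Hausman, Newey, Ichimura and Powell, 1991; Hu, 2008; Bonhomme, Jochmans and Robin, 2016). Linear proxies for loadings underlie quasi-differencing (Ahn, Lee and Schmidt, 2013), and the sample splitting is a form of cross-fitting (Chernozhukov et al., 2018). The new elements are labels that are both exactly unbiased and efficient, and the resulting thresholds for the slope.

Section 2 sets up the model. Section 3 treats the GFE estimator, Section 4 gives the main result, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and GFE Estimator

Stacking the $T$ observations of unit $i$, the model is

$$
y_i=x_i\beta^0+\alpha^0_{g_i^0}+v_i,\qquad i\in[N],\quad g_i^0\in[G^0],\tag{1}
$$

where $x_i$ is $T\times d$ with rows $x_{it}'$. The researcher knows a bound $G\ge G^0\ge2$. The numbers $d$, $G^0$ and $G$ are fixed, and everything else may change with $(N,T)$. All limits are along arbitrary sequences with $N,T\to\infty$.

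Covariates, group effects and memberships are treated as nonrandom. They may therefore be related in any way, and the covariates are strictly exogenous.

Let $\gamma^0$ be the true partition and $\Gamma_G$ the set of partitions of $[N]$ into at most $G$ cells. Write $\gamma\wedge\gamma^0$ for the common refinement of $\gamma$ and $\gamma^0$. With bars denoting cell means, put

$$
\widehat W(\gamma)=\frac1{NT}\sum_{S\in\gamma}\sum_{i\in S}(x_i-\bar x_S)'(x_i-\bar x_S).
$$

The GFE estimator $(\hat\beta,\hat\alpha,\hat\gamma)$ minimizes $\sum_i\|y_i-x_ib-a_{g_i}\|^2$ over $b\in\mathbb R^d$, paths $a_g\in\mathbb R^T$ and partitions in $\Gamma_G$. The oracle $(\tilde\beta,\tilde\alpha)$ minimizes the same sum at $\gamma^0$.

**Assumption 1.** *There are constants $M,\pi,\rho>0$ such that:*

*(a) $|\alpha^0_{gt}|\le M$, $\max_iT^{-1}\sum_t\|x_{it}\|^2\le M$ and $(NT)^{-1}\sum_{i,t}\|x_{it}\|^4\le M$;*

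*(b) the $v_i$ are independent, with $\mathbb E[v_i]=0$ and $\|\mathbb E[v_iv_i']\|_{op}\le M$;*

*(c) every true group has at least $\pi N$ units;*

*(d) $\lambda_{\min}(\widehat W(\gamma\wedge\gamma^0))\ge\rho$ for every $\gamma\in\Gamma_G$.*

Part (d) is the identification condition of BM. It allows time-invariant covariates and covariates with a factor structure. Separation is measured by

$$
c_T=\min_{g\ne h}\frac1T\|\alpha_g^0-\alpha_h^0\|^2,\qquad s=c_T\,(T\wedge\sqrt{NT}).
$$

With $\epsilon=1\wedge\sqrt{N/T}$, this reads $s=\epsilon Tc_T$.

## 3 The Threshold for the GFE Estimator

Let $n$ be the number of units that the GFE estimator misclassifies, after the best relabeling.

**Theorem 1.** *Let Assumption 1 hold with $G=G^0$ and i.i.d. $\mathcal N(0,\sigma^2)$ errors, $\sigma>0$ fixed. Suppose $T=O(N)$ and $Tc_T/(\sigma^2\log N)\to\lambda\in(0,\infty]$.*

*(a) If $\lambda>8$, then $\mathbb P(n=0)\to1$. If $\lambda<8$, then $n=N^{1-\lambda/8+o_p(1)}$.*

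*(b) If $\lambda>4$, then $\hat\beta=\tilde\beta+o_p(1/\sqrt{NT})$.*

*(c) If $\lambda<4$, then $\sqrt{NT}\|\hat\beta-\beta^0\|\le N^{1/2-\lambda/8+o_p(1)}$. Equality holds in the design with two equal groups, indexed by signs $\varsigma_i=\pm1$, and*

$$
\alpha^0_{g_i^0t}=\varsigma_i\sqrt{c_T}/2,\qquad x_{it}=\varsigma_i+\kappa_i,\tag{2}
$$

*where the $\kappa_i$ are equally spaced over $[-1/4,1/4]$ within each group.*

The reason for the factor of two between (a) and (b) is simple. Up to logarithms, one misclassified unit moves the estimate by at most $N^{-1/2}$ standard errors. Hence about $\sqrt N$ mistakes can be tolerated. In design (2) almost all mistakes push in the same direction, so no more can be tolerated.

## 4 The Threshold for All Estimators

The errors are no longer assumed Gaussian. Let $\mathfrak b(m)$ be their absolute regularity coefficient. This is the largest, over $i$ and $t$, of the total variation distances between the joint law of $(v_{it'})_{t'\le t}$ and $(v_{it'})_{t'>t+m}$ and the product of their marginal laws.

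**Assumption 2.** *There is a known integer $m=m_{NT}\ge1$ such that:*

*(a) $NT\,\mathfrak b(m)\to0$;*

*(b) $m\max_t(\alpha^0_{gt}-\alpha^0_{ht})^2=o(\epsilon\|\alpha^0_g-\alpha^0_h\|^2)$ for all $g\ne h$.*

If the errors are $m$-dependent for a fixed $m$, Assumption 2 follows from Assumption 1(a) and $s\to\infty$, whatever the relative size of $N$ and $T$. Under geometric mixing one can take $m=\lceil\log^2(NT)\rceil$. Part (b) then asks that differences between groups not be concentrated in very few periods.

### 4.1 The estimator

To see the idea, take two groups at Euclidean distance $\Delta$, and $T\le N$. A rescaled projection of $y_i-x_i\beta^0$ on the line through the two paths equals the group dummy plus mean-zero noise of order $1/\Delta$.

Rounding this score to zero or one creates the bias of Theorem 1. Using it unrounded avoids the bias, but its noise is multiplied by the gap $\Delta$ and inflates the variance. The product of two such scores, from independent periods, is still unbiased. The weight it puts on the wrong group is only of order $1/\Delta^2$, which remains negligible after multiplication by $\Delta$.

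For $u\in\mathbb R^T$ and $B\subseteq[T]$, let $u_B$ be $u$ with its entries outside $B$ set to zero. Write $\|u\|_\Omega^2=u'\Omega u$, and define the $T\times T$ matrices

$$
\Sigma=\frac1{NT}\sum_ix_ix_i',\qquad \Omega=\epsilon\,\mathrm I+\Sigma.
$$

The estimator uses $G$, $\pi$, $m$ and a penalty $\omega$ such that

$$
\text{either }\ G=G^0\text{ and }\omega=0,\qquad\text{or }\ \omega\to\infty\text{ and }\omega=o(s).\tag{3}
$$

**1. Splitting.** Let $J=2^G$. Cut $[T]$ into consecutive runs of $m$ periods, the last possibly shorter, and add an empty run at each end. Give each run an independent uniform color in $\mathbb Z_J$. The *block* of a color is the set of periods with that color. Its *core* keeps the runs whose two neighbors have the same color.

Assign each unit independently and uniformly to one of three *folds*. A *tile* is a fold crossed with a block, so the $3J$ tiles partition the panel.

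Steps 2–4 are carried out for each tile. Call its fold $\mathcal I$, the other folds $\mathcal I_1$ and $\mathcal I_2$, and its color $j$. The core of color $j+1$ is the *pilot core*. The cores of the remaining $J-2$ colors are the *label cores*.

**2. Pilot.** Let $B$ be the pilot core. Let $P_B$ be the orthogonal projection on the span of the $dN$ covariate paths restricted to $B$, and put $\Omega_0=\epsilon\,\mathrm{diag}(\mathbf 1_B)+P_B$. Let $(\check\beta,\check\gamma)$ minimize

$$
\sum_{S\in\gamma}\frac{|S|}{|S|-1}\sum_{i\in S}\big\|y_i-\bar y_S-(x_i-\bar x_S)b\big\|_{\Omega_0}^2+\omega N|\gamma|\tag{4}
$$

over $b$ and over the $\gamma\in\Gamma_G$ whose cells all have at least $\pi N$ units. Here $|\gamma|$ is the number of cells. Write $\check g_i$ for the pilot memberships and $\check G=|\check\gamma|$.

**3. Scores.** For a label core $B$ and a pilot group $h$, let $a_h^{(1)}$ and $a_h^{(2)}$ be the averages of $(y_i-x_i\check\beta)_B$ over the members of $h$ in $\mathcal I_1$ and $\mathcal I_2$. For $h\ne k$ and $i\in\mathcal I$, put

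$$
w_{hk}=\big(\Omega(a_h^{(1)}-a_k^{(1)})\big)_B,\qquad 
\hat d_{hk}=w_{hk}'(a_h^{(2)}-a_k^{(2)}),\qquad
\ell^B_{i,hk}(b)=\frac{w_{hk}'(y_i-x_ib-a_k^{(2)})}{\hat d_{hk}}.
$$

**4. Labels.** For each $h$, list the other pilot groups as $k_1,\dots,k_{\check G-1}$ in increasing order of $\hat d_{hk}$, computed on the first label core. Allot to them disjoint collections $\mathcal B_1,\dots,\mathcal B_{\check G-1}$ of label cores, with $|\mathcal B_r|=2^r$. This uses $2^{\check G}-2\le J-2$ cores. Define

$$
\phi_{ih}(b)=\prod_{r=1}^{\check G-1}\ \prod_{B\in\mathcal B_r}\ell^B_{i,hk_r}(b).\tag{5}
$$

Let $\Phi(b)=(\phi_{ih}(b))$ and $Z=(\mathbb 1\{\check g_i=h\})$, both with rows $i\in\mathcal I$. Put

$$
F(b)=\mathrm{diag}(\Phi(b)\mathbf 1),\qquad R(b)=\big\{\mathrm I-\Phi(b)(Z'\Phi(b))^{-1}Z'\big\}F(b).
$$

**5. Slope.** Let $Y$ and $X_k$ be the matrices of outcomes and of the $k$th covariate, restricted to the tile, and let $\langle\cdot,\cdot\rangle$ be the trace inner product. Define

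$$
\hat H_{kl}(b)=\frac1{NT}\sum_{\text{tiles}}\langle X_k,R(b)X_l\rangle,\qquad
\hat S_k(b)=\frac1{NT}\sum_{\text{tiles}}\langle X_k,R(b)Y\rangle,
$$

and $\Psi(b)=\hat H(b)^{-1}\hat S(b)$. Starting from the first pilot slope, apply $\Psi$ a total of $\lceil\log N\rceil$ times. The result is the estimator $\beta^*$. It is set to zero if some step is undefined.

Each application of $\Psi$ is a linear instrumental variables regression. Its residual is $\sum_h\phi_{ih}(y_{it}-x_{it}'\beta-\theta_{ht})$, with tile-specific effects $\theta_{ht}$. Its instruments are $x_{it}$ and the pilot group–time dummies.

The exponents $2^r$ let some pairs of groups be much closer than others. The matrices $\Omega$ and $\Omega_0$ matter when $T\gg N$. They shrink the many directions in which the group paths are poorly estimated, but keep the directions of the covariates, through which classification error reaches the slope.

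### 4.2 Main result

**Theorem 2.**

*(a) Let Assumptions 1 and 2 and condition (3) hold. If $s\to\infty$, then*

$$
\sqrt{NT}\,(\beta^*-\tilde\beta)=O_p\big(s^{-1/2}+N^{-1/2}\big)=o_p(1).
$$

*(b) Fix any $K\ge1$ and any sequence $N,T\to\infty$. Let $d=1$, $G^0=2$ and $v_{it}$ be i.i.d. $\mathcal N(0,1)$. For every estimator $\bar\beta$, possibly randomized, there is a sequence of models satisfying Assumptions 1 and 2, with $s\ge K$ eventually, along which*

$$
\sqrt{NT}(\tilde\beta-\beta^0)\Rightarrow\mathcal N(0,1)\qquad\text{but}\qquad\sqrt{NT}(\bar\beta-\beta^0)\not\Rightarrow\mathcal N(0,1).
$$

*The constants $M,\pi,\rho$ of these models do not depend on $K$.*

Together the two parts give the threshold. Consider the models with $c_T\ge\underline c$, and put $\underline s=\underline c\,(T\wedge\sqrt{NT})$. If $\underline s\to\infty$, the single estimator with $\omega=\sqrt{\underline s}$ is oracle-equivalent along every sequence of such models. Otherwise $\underline s$ is bounded along a subsequence, and no estimator has even the oracle's limit law throughout the class. When $G^0$ is known, $\beta^*$ needs no knowledge of the separation.

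Part (b) is a worst-case statement. It does not exclude oracle behavior in particular designs, such as the nearly identical groups in Proposition 1 of González-Casasús (2026).

Oracle standard errors are also available. On each tile, let $\check X_k$ be the $k$th covariate minus its pilot group mean, the mean being taken over all folds. Take the inner product of row $i$ of $\check X_k$ with row $i$ of $R(\beta^*)(Y-\sum_l\beta_l^*X_l)$. Let $\hat u_{ik}$ be its sum over the tiles containing unit $i$, and put

$$
\hat{\mathcal V}=\hat H(\beta^*)^{-1}\Big(\frac1{NT}\sum_i\hat u_i\hat u_i'\Big)\hat H(\beta^*)^{-1\prime}.
$$

The oracle counterpart of $\hat u_i$ is $u_i=\tilde x_i'v_i$, where $\tilde x_i$ is $x_i$ minus its true group mean.

**Corollary 1.** *Under the conditions of Theorem 2(a), suppose that $\max_i\mathbb E\|u_i/\sqrt T\|^{2+\delta}=O(1)$ for some $\delta>0$. Suppose also that the eigenvalues of $\Upsilon=(NT)^{-1}\sum_i\mathbb E[u_iu_i']$ are bounded away from zero. Then*

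$$
\hat{\mathcal V}=\widehat W(\gamma^0)^{-1}\Upsilon\,\widehat W(\gamma^0)^{-1}+o_p(1),\qquad 
\hat{\mathcal V}^{-1/2}\sqrt{NT}(\beta^*-\beta^0)\Rightarrow\mathcal N(0,\mathrm I).
$$

## 5 Conclusion and Message for Practitioners

The results have three implications for inference on common slopes.

i. Misclassification need not invalidate GFE inference. In the setting of Theorem 1 it becomes harmful when about $\sqrt N$ units are misclassified.

ii. The tail conditions and the limits on the growth of $N$ used to secure perfect classification are not intrinsic to the problem. With finite-range dependence, $\beta^*$ needs neither.

iii. When separation is of order $1/T+1/\sqrt{NT}$, no procedure can guarantee the oracle's distribution.

These results have limits. Lagged outcomes and cross-sectionally dependent errors are not covered, so the assumptions do not nest those of BM or González-Casasús (2026). The pilot is a combinatorial problem, like the GFE estimator itself. The splitting scheme was chosen to keep the proof short and has large constants, and no claim is made about its performance in short panels.

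# Appendix

Section A proves the theorems from a sequence of lemmas, and Section B proves the lemmas. Throughout, $C$ is a generic positive constant, "w.p.a.1" means with probability approaching one, and $\alpha_g=\alpha_g^0$. The matrices $A$ and $V$ have rows $\alpha_{g_i^0}'$ and $v_i'$. Also $X[e]=\sum_ke_kX_k$, and $P_\gamma$ is the projection that averages over the cells of $\gamma$. Bounds on conditional second moments are turned into $O_p$ bounds by Markov's inequality. In particular,

$$
\tilde\beta-\beta^0=\widehat W(\gamma^0)^{-1}\frac1{NT}\sum_iu_i=O_p(1/\sqrt{NT}).
$$

The following *matching argument* is used twice. Suppose that $G'\le G$ vectors $a_h$ and an assignment $(g_i)$ satisfy $\sum_i\|a_{g_i}-\alpha_{g_i^0}\|^2\le q^2$. Some cell contains at least $\pi N/G$ members of group $g$, so each $\alpha_g$ is within $Cq/\sqrt N$ of some $a_h$. If this radius is less than half the smallest distance between the $\alpha_g$, then $G'\ge G^0$. If also $G'=G^0$, then after relabeling

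$$
\max_g\|a_g-\alpha_g\|\le Cq/\sqrt N,\qquad\sum_i\|\alpha_{g_i}-\alpha_{g_i^0}\|^2\le Cq^2.
$$

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Normalize $\sigma=1$. Let $\Delta_{gh}=\|\alpha_g-\alpha_h\|$, $\Delta=\sqrt{Tc_T}$ and $\Delta_i=\Delta_{g_i^0\hat g_i}$. For $h\ne g=g_i^0$, let

$$
z_{ih}=v_i'(\alpha_h-\alpha_g)/\Delta_{gh}\sim\mathcal N(0,1).
$$

Write $\tilde v_i$ for the oracle residuals and $\hat x_g$ for the mean of $x_i$ over estimated group $g$.

**Lemma A.1.** *Under the conditions of Theorem 1, after relabeling:*

*(a) $n=o_p(N)$, and $\max_g\|\tilde\alpha_g-\alpha_g\|+\max_i\|\tilde v_i-v_i\|=O_p(1)$.*

*(b) $\sqrt{NT}\|\hat\beta-\tilde\beta\|\le O_p(N^{-1/2})\sum_i\Delta_i$, and*

$$
NT\,\widehat W(\hat\gamma)(\hat\beta-\tilde\beta)=\sum_{i:\hat g_i\ne g_i^0}\Big\{(x_i-\hat x_{\hat g_i})'(\tilde\alpha_{g_i^0}-\tilde\alpha_{\hat g_i})+(\hat x_{g_i^0}-\hat x_{\hat g_i})'\tilde v_i\Big\}.\tag{A.1}
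$$

*(c) There are $\zeta_i\ge0$ with $\sum_i\zeta_i^2\le O_p(1)\,n$ such that, for each fixed $\xi\in(0,1)$, the following holds w.p.a.1 for all $i$ and all $h\ne g=g_i^0$. If $\hat g_i=h$ and $z_{ih}<(1-\xi)\Delta_{gh}/2$, or if $\hat g_i=g$ and $z_{ih}>(1+\xi)\Delta_{gh}/2$, then $\zeta_i\ge\xi\Delta_{gh}^2/8$.*

*Proof of Theorem 1.* Put $L=\sum_i\Delta_i$, so that $n\le L$ eventually, and

$$
L_1=\sum_i\sum_{h\ne g_i^0}\Delta_{g_i^0h}\,\mathbb 1\{z_{ih}\ge(1-\xi)\Delta_{g_i^0h}/2\}.
$$

By Lemma A.1(c),

$$
L\le L_1+C\Delta^{-3}\sum_i\zeta_i^2\le L_1+o_p(1)L.
$$

The Gaussian tail bound gives $\mathbb E[L_1]\le GN\Delta\exp\{-(1-\xi)^2\Delta^2/8\}$ eventually. Since $\xi$ is arbitrary, $L=o_p(1)$ if $\lambda>8$, $L=o_p(\sqrt N)$ if $\lambda>4$, and $L\le N^{1-\lambda/8+o_p(1)}$ if $\lambda<8$. With Lemma A.1(b), this proves every upper bound in the theorem.

Now let $\lambda<8$, let $(g,h)$ be a closest pair, and take $\xi$ small. The number of members of $g$ with $z_{ih}>(1+\xi)\Delta/2$ is binomial with mean $N^{1-(1+\xi)^2\lambda/8+o(1)}\to\infty$. By Lemma A.1(c), at most $o_p(1)n$ of them are correctly classified. Hence $n\ge N^{1-\lambda/8+o_p(1)}$, which completes (a).

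In design (2), write $z_i=-\varsigma_i\mathbf 1'v_i/\sqrt T$. Then $\max_i|z_i|=O_p(\Delta)$ and $\hat x_{g_i^0}=(\varsigma_i+o_p(1))\mathbf 1$. By Lemma A.1(a), the $i$th term of (A.1) equals

$$
\sqrt T\,\{(2+\varsigma_i\kappa_i)\Delta-2z_i+o_p(\Delta)\},
$$

uniformly in $i$. This is at least $\sqrt T\Delta/5$ when $z_i\le3\Delta/4$. The other units number $O_p(N^{1-9\lambda/32+o(1)})=o_p(n)$, and each contributes $O_p(\sqrt T\Delta)$. Since $\widehat W(\hat\gamma)\le M$, it follows that $\sqrt{NT}(\hat\beta-\tilde\beta)\ge n\Delta/(C\sqrt N)$ w.p.a.1. Part (a) then gives (c). □

### A.2 Proof of Theorem 2(a) and Corollary 1

The conditions of Theorem 2(a) are in force in this subsection. Since $\operatorname{tr}\Sigma\le M$ and $\epsilon^2T\le N$,

$$
\|\Omega\|_{op}+\|\Omega_0\|_{op}\le C,\qquad\|\Omega\|_F^2+\|\Omega_0\|_F^2\le CN.\tag{A.2}
$$

Let $D_{gh}=\|\alpha_g-\alpha_h\|_\Omega$, so that $D_{gh}^2\ge s$ for $g\ne h$. For all $g,h$, put

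$$
\varrho_{gh}=s^{-1/2}(1+D_{gh})^{-1}.
$$

**Lemma A.2.** *W.p.a.1, every block and every core $B$ satisfies:*

*(a) $D_{gh}/C\le\|(\alpha_g-\alpha_h)_B\|_\Omega\le CD_{gh}$ for all $g,h$;*

*(b) $\|(\mathrm I-P_{\gamma\wedge\gamma^0})X[e]\,\mathrm{diag}(\mathbf 1_B)\|_F^2\ge NT\|e\|^2/C$ for all $e$ and all $\gamma\in\Gamma_G$.*

**Lemma A.3.** *Each pilot has $\check G=G^0$ w.p.a.1. After relabeling,*

$$
T\|\check\beta-\beta^0\|^2=O_p(1),\qquad\sum_iD^2_{g_i^0\check g_i}=O_p(N).
$$

Thus the pilot misclassifies $O_p(N/s)$ units. W.p.a.1 each fold contains at least $\pi N/4$ members of each true group and of each pilot group.

*Reduction to independent sets of periods.* Fix a tile, with block $B_0$, and condition on the colors. Its computations use errors only on $B_0$ and on the cores of the other colors. Listed in time order, these periods form at most $T$ single-color stretches, and successive stretches are more than $m$ periods apart.

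By induction over the stretches, the law of these errors is within total variation distance $NT\mathfrak b(m)\to0$ of the law that makes the stretches independent with unchanged marginals. That law still satisfies Assumption 1(b). Any $O_p$ statement about a single tile can therefore be proved under it. All conditional expectations and independence claims for a tile refer to this law.

Let $\varepsilon_i$ be auxiliary independent random signs. Let $\mathcal F_0$ be generated by the colors, the folds, these signs and all errors on the pilot core. Let $\mathcal F$ add the errors of the units outside $\mathcal I$ on the label cores. Put $\tau(b)=\sqrt T\|b-\beta^0\|$ and $\mathcal U_K=\{b:\tau(b)\le K\}$, for an arbitrary fixed $K$.

**Lemma A.4.** *On an $\mathcal F$-measurable event of probability approaching one:*

*(a) Given $\mathcal F$, the rows of $\Phi(\beta^0)$ are independent, and $\mathbb E[\phi_{ih}(\beta^0)\mid\mathcal F]=\Pi_{g_i^0h}$ for an $\mathcal F$-measurable $G^0\times G^0$ matrix $\Pi$.*

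*(b) There are variables $\Lambda_{ih}$ with $\max_{i,h}\varrho_{g_i^0h}^{-2}\,\mathbb E[\Lambda_{ih}^2\mid\mathcal F]=O_p(1)$ such that, for all $b\in\mathcal U_K$,*

$$
|\phi_{ih}(b)-\mathbb 1\{g_i^0=h\}|\le\Lambda_{ih},\qquad|\phi_{ih}(b)-\phi_{ih}(\beta^0)|\le\tau(b)\Lambda_{ih}.
$$

In the next lemma all matrices are restricted to the tile, with the columns outside $B_0$ set to zero. Let $Z^0$ be the true group dummies on $\mathcal I$ and $P^0$ the projection on them.

**Lemma A.5.** *Let $Q$ be an $\mathcal F$-measurable matrix on the tile. Suppose its rows have norm at most $C\sqrt T$ and $\|Qu\|\le\sqrt{NT}\|u_{B_0}\|_\Omega$ for all $u$. Then, uniformly over $b\in\mathcal U_K$:*

*(a) $\|R(b)'Q-(\mathrm I-P^0)Q\|_F=O_p(\sqrt{NT/s})$;*

*(b) $\big|\langle Q,R(b)(A+V)\rangle-\langle(\mathrm I-P^0)Q,V\rangle\big|\le O_p(\sqrt{NT/s})\,\{1+\sqrt N\tau(b)\}$.*

*Proof of Theorem 2(a).* Put $\eta=s^{-1/2}+N^{-1/2}$. By the definition of $\Sigma$, Lemma A.5 applies to $Q=X_k$. Let $\tilde X_k$ collect the $k$th columns of the $\tilde x_i$. On each tile,

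$$
(\mathrm I-P^0)X_k=\tilde X_k-P^0\tilde X_k.
$$

The sum of $\tilde x_i$ over the members of a true group in a random fold has mean zero and second moment $O(NT)$. Hence $\|P^0\tilde X_k\|_F=O_p(\sqrt T)$. The folds are independent of the errors, so $\langle P^0\tilde X_k,V\rangle=O_p(\sqrt T)$ as well.

Summing over the tiles gives, uniformly on $\mathcal U_K$,

$$
\hat H(b)=\widehat W(\gamma^0)+O_p(\eta),
$$

$$
\sqrt{NT}\{\hat S(b)-\hat H(b)\beta^0\}=\frac1{\sqrt{NT}}\sum_iu_i+O_p(\eta)\{1+\sqrt{NT}\|b-\beta^0\|\}.
$$

Let $z(b)=\sqrt{NT}\|b-\tilde\beta\|$. By Assumption 1(d), there is a random $C_1=O_p(1)$ such that, w.p.a.1,

$$
z(\Psi(b))\le C_1\eta\{1+z(b)\}\qquad\text{for all }b\in\mathcal U_K.
$$

By Lemma A.3, for large $K$ the starting value $b_0$ and $\tilde\beta$ both lie in $\mathcal U_{K/4}$ with probability arbitrarily close to one. Also $C_1\eta\le1/3$ w.p.a.1. On these events, induction shows that the iterates $b_r$ stay in $\mathcal U_K$ and satisfy

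$$
z(b_r)\le2C_1\eta+3^{-r}K\sqrt N/2.
$$

At $r=\lceil\log N\rceil$ this is $O_p(\eta)$. □

*Proof of Corollary 1.* Take $Q=\mathrm{diag}(\varepsilon)\check X_k$ in Lemma A.5. It qualifies because demeaning is a projection across units and at most doubles the largest row norm. Averaging over the signs gives $\|P^0Q\|_F=O_p(\sqrt T)$. By Lemma A.3, $\|\check X_k-\tilde X_k\|_F=o_p(\sqrt{NT})$.

Thus $(\mathrm I-P^0)Q-\mathrm{diag}(\varepsilon)\tilde X_k$ has norm $o_p(\sqrt{NT})$, and it is independent of the errors on the tile. Evaluating the uniform bounds at $b=\beta^*$ and summing over the tiles,

$$
\sum_i\varepsilon_i(\hat u_i-u_i)=-\Big(\sum_i\varepsilon_i\tilde x_i'x_i\Big)(\beta^*-\beta^0)+o_p(\sqrt{NT})=o_p(\sqrt{NT}),
$$

because the matrix in parentheses is $O_p(T\sqrt N)$.

For fixed $a\in\mathbb R^N$, the Paley–Zygmund inequality gives $\mathbb P(|\sum_i\varepsilon_ia_i|\ge\|a\|/2)\ge3/16$. The signs are independent of the $\hat u_i-u_i$, so $\sum_i\|\hat u_i-u_i\|^2=o_p(NT)$. The law of large numbers and Lyapunov's theorem for the independent vectors $u_i/\sqrt T$ finish the proof. □

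### A.3 Proof of Theorem 2(b)

*(a) A random design.* Let $\iota=\mathbf 1/\sqrt T$ and $\psi^2=K/(T\wedge\sqrt{NT})$. Draw independently uniform signs $\varsigma_i$, variables $\kappa_i$ uniform on $[-\sqrt3,\sqrt3]$, and $a\sim\mathcal N(\iota,\psi^2(\mathrm I-\iota\iota'))$. Set

$$
x_{it}=\kappa_i,\qquad\alpha_{g_i^0}=\varsigma_ia.
$$

Let $\mathcal P_{NT}$ be the set of such designs in which:

- both groups have at least $N/3$ units;
- $\|a\|^2\ge T\psi^2/2$ and $\max_ta_t^2\le9\psi^2\log T$;
- $N^{-1}\sum_i\kappa_i^2$ and $\widehat W(\gamma^0)$ are within $N^{-1/4}$ of one;
- Assumption 1(d) holds with $\rho=1/(5G^2)$.

The random design belongs to $\mathcal P_{NT}$ w.p.a.1. For the last condition, $\widehat W(\gamma\wedge\gamma^0)$ is at least the mean squared error of the best $2G$-point approximation of the $\kappa_i$. By the uniform law of large numbers, this converges to $1/(4G^2)$.

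Every sequence from $\mathcal P_{NT}$ eventually satisfies Assumption 1 with $M=9$ and $\pi=1/3$, and has $s\ge K$. It satisfies Assumption 2 with $m=1$, since $\log T=o(\epsilon T)$. Its oracle has the limit $\mathcal N(0,1)$.

*(b) Matching the oracle's law means matching its score.* Suppose the claim fails for $\bar\beta$, and put $U=\sqrt{NT}\bar\beta$. Along every sequence from $\mathcal P_{NT}$, we then have $U\Rightarrow\mathcal N(0,1)$ under $\beta^0=0$ and $U\Rightarrow\mathcal N(1,1)$ under $\beta^0=1/\sqrt{NT}$.

Under $\beta^0=0$, the log-likelihood ratio of these two models is $S-1/2+o(1)$, where

$$
S=N^{-1/2}\sum_i\kappa_i\iota'v_i\Rightarrow\mathcal N(0,1).
$$

Let $(U_\infty,S_\infty)$ be a subsequential limit of $(U,S)$ under $\beta^0=0$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $U$ under the alternative is that of $U_\infty$ reweighted by $e^{S_\infty-1/2}$. So the events $\{U_\infty>z\}$ and $\{S_\infty>z\}$ have equal probabilities both with and without this weight. Therefore

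$$
\mathbb E\big[(\mathbb 1\{S_\infty>z\}-\mathbb 1\{U_\infty>z\})(e^{S_\infty}-e^z)\big]=0\qquad\text{for every }z.
$$

The integrand is nonnegative, so $U_\infty=S_\infty$ almost surely.

Hence $U-S=o_p(1)$ under $\beta^0=0$ along every sequence, and so uniformly over $\mathcal P_{NT}$. It follows that $U-S=o_p(1)$ under the random design with $\beta^0=0$. The rest of the proof works under that law, in which $Y$ is independent of $\kappa$.

*(c) Each membership remains uncertain.* Given $(y_j,\varsigma_j)_{j\ne i}$, the vector $a$ is Gaussian with mean $\iota+\mu$, where $\mu\perp\iota$ and

$$
\mathbb E\|\mu\|^2=\frac{(T-1)(N-1)\psi^4}{1+(N-1)\psi^2}\le\min\{T\psi^2,NT\psi^4\}\le K^2.
$$

Given also $\varsigma_i$, the vector $y_i$ is Gaussian with mean $\varsigma_i(\iota+\mu)$. Its covariance is at least $\mathrm I$ and does not depend on $\varsigma_i$. With probability at least $1/2$, $\|\mu\|^2\le2K^2$. Thus every guess of $\varsigma_i$ based on $Y$ is wrong with probability at least

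$$
p_0=\tfrac12\,\mathbb P\big(\mathcal N(0,1)>\sqrt{1+2K^2}\big)>0.
$$

*(d) Conclusion.* Since $\iota'a=1$, we have $S=N^{-1/2}\sum_i\kappa_i(\iota'y_i-\varsigma_i)$. Draw $\varsigma^\dagger$ from the conditional law of $\varsigma$ given $Y$, using fresh randomness, and define $S^\dagger$ with $\varsigma^\dagger$ in place of $\varsigma$. The pairs $(U,S^\dagger)$ and $(U,S)$ have the same law, so $S-S^\dagger=o_p(1)$.

However, $S-S^\dagger=N^{-1/2}\sum_i\kappa_i(\varsigma_i^\dagger-\varsigma_i)$, and $\kappa$ is independent of $(\varsigma,\varsigma^\dagger)$. This variable has a bounded fourth moment and, by (c), a second moment of at least $4p_0$. It cannot converge to zero in probability, which is a contradiction. □

## B Proofs of Auxiliary Results

*Proof of Lemma A.1.* Let $e=\hat\beta-\beta^0$, let $\hat A$ be the fitted effects, and put $E=X[e]+\hat A-A$. Optimality gives $\|E\|_F^2\le2\langle E,V\rangle$. Applying $\mathrm I-P_{\hat\gamma\wedge\gamma^0}$ to $E$ gives $\rho NT\|e\|^2\le\|E\|_F^2$. Hence also $\|\hat A-A\|_F\le C\|E\|_F$.

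The matrix $\hat A-A$ has rank at most $2G$. Moreover $\langle X_k,V\rangle=O_p(\sqrt{NT})$ and $\|V\|_{op}=O_p(\sqrt N)$. Therefore $\|E\|_F^2=O_p(N)$. By the matching argument,

$$
\sqrt T\|e\|+\max_g\|\hat\alpha_g-\alpha_g\|=O_p(1),\qquad\sum_i\Delta_i^2=O_p(N).\tag{B.1}
$$

In particular $n=o_p(N)$. The rest of (a) follows from $\tilde\alpha_g-\alpha_g=\bar v_g-\bar x_g(\tilde\beta-\beta^0)$ and $T=O(N)$.

Gaussian union bounds give $\max_{i,j}\|x_j'v_i\|=O_p(\sqrt{T\log N})$ and $\max_{i,g}|v_i'\bar v_g|=O_p(\sqrt{\log N})$. For the second bound, condition on $v_i$ and use $\max_i\|v_i\|^2=O_p(N)$, which also controls the contribution of $v_i$ to $\bar v_g$. Consequently,

$$
\max_{i,j}\|x_j'\tilde v_i\|=O_p(\sqrt{T\log N}),\qquad\max_{i,g}|v_i'(\tilde\alpha_g-\alpha_g)|=O_p(\sqrt{\log N}).\tag{B.2}
$$

For (b), substitute $y_i=x_i\tilde\beta+\tilde\alpha_{g_i^0}+\tilde v_i$ in the normal equations for $\hat\beta$. The oracle's normal equations give $\sum_i(x_i-\hat x_{g_i^0})'\tilde v_i=0$, and (A.1) follows. By (B.2) and $\Delta^2\ge(\log N)/C$, its $i$th term is $O_p(\sqrt T)\Delta_i$, uniformly in $i$. This proves (b).

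For (c), $\hat\alpha_g-\tilde\alpha_g$ is the mean over estimated group $g$ of

$$
\tilde v_i+\tilde\alpha_{g_i^0}-\tilde\alpha_g-x_i(\hat\beta-\tilde\beta).
$$

The $\tilde v_i$ sum to zero over true group $g$, and the matrix of residuals has operator norm $O_p(\sqrt N)$. Their sum over estimated group $g$ therefore has norm at most $O_p(1)\sqrt{nN}$. By (B.1) and Cauchy–Schwarz, $\sum_i\Delta_i\le O_p(1)\sqrt{nN}$. With (b), these bounds give $\|\hat\alpha_g-\tilde\alpha_g\|\le O_p(1)\sqrt{n/N}$.

Hence $\zeta_i=\max_g|v_i'(\hat\alpha_g-\tilde\alpha_g)|$ satisfies $\sum_i\zeta_i^2\le O_p(1)n$. Finally, by (B.1) and (B.2), uniformly in $i$ and $h\ne g=g_i^0$,

$$
\Big|\tfrac12\|y_i-x_i\hat\beta-\hat\alpha_g\|^2-\tfrac12\|y_i-x_i\hat\beta-\hat\alpha_h\|^2-\Delta_{gh}\big(z_{ih}-\tfrac12\Delta_{gh}\big)\Big|\le2\zeta_i+O_p(\Delta_{gh}).
$$

Each unit is assigned to a nearest fitted path and $\Delta\to\infty$, so (c) follows. □

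*Proof of Lemma A.2.* The indicators $\chi_t=\mathbb 1\{t\in B\}$ have a common mean $p\in\{J^{-1},J^{-3}\}$ and are independent at lags of $3m$ or more. Thus $\mathrm{Var}(\sum_t\chi_ta_t)\le6m\sum_ta_t^2$ for any constants $a_t$.

For $\delta=\alpha_g-\alpha_h$, Assumption 2(b) gives

$$
\mathrm{Var}(\|\delta_B\|^2)=o(\|\delta\|^4),\qquad\mathbb E\|\delta_B-p\delta\|_\Sigma^2\le6mM\max_t\delta_t^2=o(D_{gh}^2).
$$

So $\|\delta_B\|_\Omega^2=p\epsilon\|\delta\|^2+p^2\|\delta\|_\Sigma^2+o_p(D_{gh}^2)$, which proves (a).

For (b), consider the $N\times N$ matrices $X_k\,\mathrm{diag}(\chi-p\mathbf 1)X_l'$. Their traces and their Frobenius norms have second moments at most

$$
6m\sum_t\Big(\sum_i\|x_{it}\|^2\Big)^2\le6mMN^2T=o(N^2T^2),
$$

since Assumption 2(b) implies $m=o(T)$. Also $\|P_{\gamma\wedge\gamma^0}\|_F\le G$. The left side of (b) therefore equals $NT\{p\,e'\widehat W(\gamma\wedge\gamma^0)e+o_p(1)\|e\|^2\}$, uniformly in $e$ and $\gamma$. □

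The next lemma is the reason two moments suffice for the pilot.

**Lemma B.1.** *Let $e_1,\dots,e_N$ be independent mean-zero vectors with $\mathbb E[e_ie_i']\preceq\Gamma$, where $\|\Gamma\|_{op}\le C$ and $\|\Gamma\|_F^2\le CN$. Then*

$$
\mathbb E\max_{S\subseteq[N]}\Big|\sum_{i,j\in S,\ i\ne j}e_i'e_j\Big|\le CN^2.
$$

*Proof.* Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for any bounded set $\mathcal Z$ and any set of indices,

$$
\mathbb E\sup_{z\in\mathcal Z}\sum_i|e_i'z|\le\sup_{z\in\mathcal Z}\sum_i\mathbb E|e_i'z|+4\,\mathbb E\sup_{z\in\mathcal Z}\Big|\sum_i\varepsilon_ie_i'z\Big|.\tag{B.3}
$$

Write $e(S)=\sum_{j\in S}e_j$. Taking $\mathcal Z$ to be the image of the unit ball under $\Gamma^{1/2}$ yields

$$
\mathbb E\max_S\|\Gamma^{1/2}e(S)\|\le N\|\Gamma\|_{op}+4\sqrt N\|\Gamma\|_F\le CN.
$$

Fix $\mathcal J\subseteq[N]$. Apply (B.3) to the indices in $\mathcal J$, conditionally on the others, with $\mathcal Z=\{e(S):S\subseteq\mathcal J^c\}$. This gives

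$$
\mathbb E\max_{S\subseteq\mathcal J^c}\sum_{i\in\mathcal J}|e_i'e(S)|\le N\,\mathbb E\max_S\|\Gamma^{1/2}e(S)\|+4\sum_{j\notin\mathcal J}\mathbb E\Big|e_j'\sum_{i\in\mathcal J}\varepsilon_ie_i\Big|\le CN^2,
$$

since each term of the last sum is at most $\sqrt N\|\Gamma\|_F$. Finally, the sum in the lemma is four times the average, over all subsets $\mathcal J$, of $\sum_{i\in S\cap\mathcal J}e_i'e(S\setminus\mathcal J)$. □

*Proof of Lemma A.3.* Condition on colors that satisfy Lemma A.2, and let $B$ be the pilot core. In this proof, all paths are premultiplied by $\Omega_0^{1/2}$.

The covariate paths become their restrictions to $B$ times $\sqrt{1+\epsilon}$, so Lemma A.2(b) applies to them. In the original coordinates $\|u_B\|_\Sigma^2\le M\|P_Bu\|^2$, so $\|u_B\|_\Omega\le C\|u\|_{\Omega_0}$. The transformed group paths are therefore at distances of at least $D_{gh}/C$.

The first term of (4) equals $\langle Y-X[b],L_\gamma(Y-X[b])\rangle$, where $L_\gamma=\mathrm I-H_\gamma$ and $H_\gamma$ averages over the *other* members of a unit's cell. Note that

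$$
\mathrm I-P_\gamma\preceq L_\gamma\preceq2(\mathrm I-P_\gamma),\qquad\|H_\gamma\|_F^2\le2G.
$$

Let $e=\check\beta-\beta^0$, $E=A-X[e]$, $L=L_{\check\gamma}$ and $q^2=\langle E,LE\rangle$. Lemma A.2(b) and the triangle inequality give

$$
\sqrt{NT}\|e\|\le Cq,\qquad\|LA\|_F\le2\|(\mathrm I-P_{\check\gamma})A\|_F\le Cq.\tag{B.4}
$$

Compare (4) at its minimizer and at $(\beta^0,\gamma^0)$:

$$
q^2+\omega N(\check G-G^0)\le2|\langle LE,V\rangle|+|\langle V,(H_{\check\gamma}-H_{\gamma^0})V\rangle|.
$$

The last term is $O_p(N)$ by Lemma B.1 with $\Gamma=M\Omega_0$, because every cell has at least $\pi N$ units.

Let $P_A$ project on the span of the group paths. Then

$$
|\langle LA,V\rangle|\le\|LA\|_F\|VP_A\|_F=O_p(\sqrt N)\,q,
$$

$$
|\langle LX_k,V\rangle|\le|\langle X_k,V\rangle|+\|H_{\check\gamma}\|_F\|X_kV'\|_F=O_p(N\sqrt T).
$$

With (B.4), these give $|\langle LE,V\rangle|\le O_p(\sqrt N)q$. Hence

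$$
q^2/2+\omega N(\check G-G^0)\le O_p(N).\tag{B.5}
$$

In both cases of (3), it follows that $\check G\le G^0$ w.p.a.1 and $q^2=o_p(Ns)$. The matching argument, applied to the cell means of $A$ using (B.4), gives $\check G=G^0$. Now (B.5) gives $q^2=O_p(N)$. Both rates follow from (B.4) and the matching argument. □

*Proof of Lemma A.4.* Fix a label core $B$ and $h\ne k$. Write $w=w_{hk}$, $\hat d=\hat d_{hk}$ and $\delta=(\alpha_h-\alpha_k)_B$. For $f=1,2$ and each $g$,

$$
a_g^{(f)}=(\alpha_g)_B+r_g^{(f)}+\bar v_g^{(f)}.
$$

Here $r_g^{(f)}$ is $\mathcal F_0$-measurable, and $\|r_g^{(f)}\|_\Omega=O_p(1)$ by Lemmas A.2(a) and A.3. Given $\mathcal F_0$, the error averages $\bar v_g^{(f)}$ are independent, with mean zero and covariance at most $(C/N)\mathrm I$.

By (A.2), $\|\Omega\bar v_g^{(1)}\|=O_p(1)$, so $\|w\|=O_p(D_{hk})$. For any $\mathcal F_0$-measurable $u$,

$$
w'u=\delta'\Omega u_B+O_p(\|u_B\|_\Omega).
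$$

The two folds are conditionally independent, so $w'\bar v_g^{(2)}=O_p(\|w\|/\sqrt N)$. Thus $w'(a_g^{(2)}-\alpha_g)=O_p(D_{hk})$ and $\hat d=\|\delta\|_\Omega^2+O_p(D_{hk})$. In particular, w.p.a.1,

$$
D_{hk}^2/C\le\hat d\le CD_{hk}^2.\tag{B.6}
$$

For a unit $i\in\mathcal I$ in true group $g$,

$$
\ell^B_{i,hk}(b)=\mu_g+\frac{w'v_i-w'x_i(b-\beta^0)}{\hat d},\qquad\mu_g=\frac{w'(\alpha_g-a_k^{(2)})}{\hat d}.
$$

The $\mu_g$ are $\mathcal F$-measurable, and the preceding bounds give

$$
\mu_k=O_p(1/D_{hk}),\qquad\mu_h=1+O_p(1/D_{hk}),\qquad\mu_g=\mu_h+O_p(D_{gh}/D_{hk}).\tag{B.7}
$$

The allotment of cores in (5) is $\mathcal F$-measurable, and distinct factors use distinct cores. The factors are therefore conditionally independent. At $b=\beta^0$, the conditional mean of their product is the product of their $\mu_g$. This depends on $i$ only through $g$, which proves (a).

For (b), attach to each factor the variable

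$$
\nu=\{|w'v_i|+(K+1)\sqrt M\|w\|\}/\hat d.
$$

Its conditional $L^2$ norm is $O_p(1/D_{hk})$, uniformly in $i$. On $\mathcal U_K$ we have $|\ell(b)-\mu_g|\le\nu$ and $|\ell(b)-\ell(\beta^0)|\le\tau(b)\nu$. By telescoping, both inequalities in (b) hold with

$$
\Lambda_{ih}=J\Big\{\prod(1+|\mu_h-1|+\nu)-1\Big\}\ \text{ if }g=h,\qquad\Lambda_{ih}=J\prod(|\mu_g|+\nu)\ \text{ if }g\ne h,
$$

where the products run over the factors of (5).

Conditional $L^2$ norms multiply across independent factors. For $g=h$, expanding the product gives the norm $O_p(s^{-1/2})$. For $g=k_r$, (B.7) gives three kinds of factors:

- the $2^r-2$ factors for $k_1,\dots,k_{r-1}$ each have norm $O_p(D_{gh})$;
- the $2^r$ factors for $k_r$ each have norm $O_p(1/D_{gh})$;
- the remaining factors have norm $O_p(1)$, since the ordering and (B.6) give $D_{gh}\le CD_{hk}$ for every later $k$.

The product has norm $O_p(D_{gh}^{-2})=O_p(\varrho_{gh})$. □

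*Proof of Lemma A.5.* All bounds are uniform over $b\in\mathcal U_K$, and $\tau=\tau(b)$.

*(i) The residual maker.* By Lemmas A.3 and A.4(b), the matrices

$$
\Phi(b)-Z^0,\qquad Z-Z^0,\qquad F(b)-\mathrm I,\qquad F(b)Z-Z^0
$$

have Frobenius norm $O_p(\sqrt{N/s})$. Their changes between $\beta^0$ and $b$ have norm at most $\tau\,O_p(\sqrt{N/s})$.

Write $R(b)=F(b)-P(b)$, where $P(b)=\Phi(b)(Z'\Phi(b))^{-1}(F(b)Z)'$. W.p.a.1, $Z^{0\prime}Z^0/N\succeq(\pi/4)\mathrm I$. So $P(b)$ is a Lipschitz function of $N^{-1/2}(\Phi(b),Z,F(b)Z)$ near $N^{-1/2}(Z^0,Z^0,Z^0)$, where it takes the value $P^0$. Hence

$$
\|P(b)-P^0\|_F=O_p(s^{-1/2}),\qquad\|P(b)-P(\beta^0)\|_F\le\tau\,O_p(s^{-1/2}).
$$

Part (a) follows from the bound on the rows $q_i$ of $Q$.

*(ii) The errors.* The matrices $R(\beta^0)$, $P^0$ and $Q$ are independent of the errors on the tile. By part (a),

$$
\langle Q,R(\beta^0)V\rangle-\langle(\mathrm I-P^0)Q,V\rangle=O_p(\sqrt{NT/s}).
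$$

Moreover, $|\langle Q,\{R(b)-R(\beta^0)\}V\rangle|$ is at most

$$
\|F(b)-F(\beta^0)\|_F\Big(\sum_i(q_i'v_i)^2\Big)^{1/2}+\|P(b)-P(\beta^0)\|_F\|QV'\|_F\le\sqrt N\tau\,O_p(\sqrt{NT/s}).
$$

Here we used $\sum_i(q_i'v_i)^2=O_p(NT)$ and $\|QV'\|_F^2=O_p(N^2T)$.

*(iii) The group effects.* By Lemma A.4, $\Pi_{gh}=\mathbb 1\{g=h\}+O_p(\varrho_{gh})$, so $\Pi$ is invertible w.p.a.1. Define $\mathcal F$-measurable paths $\theta_h$ by

$$
\sum_h\Pi_{gh}(\alpha_g-\theta_h)=0\qquad\text{for every }g.\tag{B.8}
$$

Equivalently, $\sum_h\Pi_{gh}(\theta_h-\alpha_h)=\sum_h\Pi_{gh}(\alpha_g-\alpha_h)$. By Lemma A.2(a), $\|(\theta_h-\alpha_h)_{B_0}\|_\Omega=O_p(s^{-1/2})$. The $\mathcal F$-measurable vectors $p_{gh}=Q(\alpha_g-\theta_h)$ therefore satisfy

$$
\varrho_{gh}\|p_{gh}\|=O_p(\sqrt{NT/s}).\tag{B.9}
$$

Let $\Theta$ have rows $\theta_h'$. Since $\mathrm I-\Phi(Z'\Phi)^{-1}Z'$ annihilates $\Phi$, we may replace $FA$ by $FA-\Phi\Theta$ in $R(b)A$. By (B.8), row $i$ of this matrix is

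$$
\sum_h\phi_{ih}(b)(\alpha_{g_i^0}-\theta_h)'=\sum_h\{\phi_{ih}(b)-\Pi_{g_i^0h}\}(\alpha_{g_i^0}-\theta_h)'.
$$

Let $f_{gh}(b)$ be the vector with entries $\mathbb 1\{g_i^0=g\}\{\phi_{ih}(b)-\Pi_{gh}\}$. Then

$$
\langle Q,R(b)A\rangle=\sum_{g,h}\Big\{p_{gh}'f_{gh}(b)-p_{gh}'\Phi(b)(Z'\Phi(b))^{-1}Z'f_{gh}(b)\Big\}.\tag{B.10}
$$

Given $\mathcal F$, the entries of $f_{gh}(\beta^0)$ are independent, with mean exactly zero and variance $O_p(\varrho_{gh}^2)$. Also $\|f_{gh}(b)-f_{gh}(\beta^0)\|\le\sqrt N\tau\,O_p(\varrho_{gh})$. Thus, for any $\mathcal F$-measurable vector $z$,

$$
|z'f_{gh}(b)|\le\|z\|\,O_p(\varrho_{gh})(1+\sqrt N\tau).
$$

Apply this to $z=p_{gh}$ and to the columns of $Z$, and use $\|\Phi(b)(Z'\Phi(b))^{-1}\|_{op}=O_p(N^{-1/2})$. By (B.9), the absolute value of (B.10) is at most $O_p(\sqrt{NT/s})(1+\sqrt N\tau)$. Together with (ii), this proves part (b). □
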